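# Local Guarantees for Fast Distributed Gradient Methods in Network Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast dual gradient method of Beck, Nedić, Ozdaglar and Teboulle for Network Utility Maximization (NUM) uses local stepsizes, but the constant in its $O(1/k)$ guarantee grows with the whole network. We ask what can be guaranteed to one link or one source, independently of the network size, when the utilities are strongly concave with finite slope at zero. We show that the method can overload a link by $\sqrt n/k$, up to a logarithmic factor, on networks with $n$ links and bounded degrees. For a variant with capped prices, the overload of every link is $O(1/k)$ with a purely local constant. For a source, the answer depends on the topology. Over normalized networks of bounded density laid out on an infinite bounded-degree graph, the variant's worst-case error at a vertex has exact order $N^{-1/2}$, where $N$ is the expected number of visits to that vertex in $k^2$ steps of a random walk started there. In this class, some distributed algorithm converges at a given source uniformly in the network size if and only if the graph is recurrent.

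## 1 Introduction

In the NUM problem of [9], sources share capacitated links along fixed routes, and their rates are chosen to maximize the total utility. Dual methods solve it by pricing [13]. Each link adjusts a price according to its own load, and each source responds to the total price of its route. No participant needs to know how large the network is.

Beck, Nedić, Ozdaglar and Teboulle [2] accelerated this scheme for strongly concave utilities. They found weights $W_l$ that each link can compute from its own sources, and proved that the rate errors and the capacity violations are $O(\|\boldsymbol\lambda^0-\boldsymbol\lambda^*\|_{\mathbf W}/k)$ after $k$ iterations. This norm is a sum over all links. On a network with $n$ links it is typically of order $\sqrt n$, so the bound says nothing about any particular link or source until $k$ exceeds $\sqrt n$. *Can the guarantee be made as local as the stepsizes?*

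We answer this question for utilities that are strongly concave and have finite slope at zero. We study a variant of the method that has the same weights and feedback but keeps its prices in a box.

- **Links.** On every network, the traffic on link $l$ exceeds its capacity by at most $11\Gamma_l/k$, where $\Gamma_l$ depends only on the sources of $l$ and the links they use (Theorem 3.1). The method of [2] has no such bound. For $k$ at least $\sqrt n$ times a logarithmic factor, it can overload a link by order $\sqrt n/(k\log^{5/2}n)$ (Theorem 5.1).
- **Sources.** The $O(1/k)$ estimate can be localized by an arbitrary cutoff function (Theorem 3.2). For normalized networks of bounded density on an infinite bounded-degree graph, the resulting bound is sharp. The worst-case error at a vertex $o$, over instances and initial prices, has order $N_k(o)^{-1/2}$, where $N_k(o)$ is the expected number of visits to $o$ in $k^2$ steps of a random walk from $o$ (Theorem 4.1).
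- **All algorithms.** In the same class, the best worst-case error achievable from the data within distance $r$ of $o$ has order $R_r(o)^{-1/2}$, where $R_r(o)$ is the effective resistance from $o$ to distance $r$ (Theorem 4.2).

The optimal size-independent error of a source after $k$ iterations is therefore of order $k^{-1/2}$ on $\mathbb Z$ and $(\log k)^{-1/2}$ on $\mathbb Z^2$, and the capped method attains both. On $\mathbb Z^3$ it does not tend to zero.

Later analyses of fast dual methods treat more general problems [4] or improve the exponent of $k$ for the residual [11], but their constants remain global. Width-independent methods for fair packing [7, 8] and local algorithms for packing programs [12] control the total objective, not the error of a given source. The pricing method of [18] avoids overload altogether, using a central coordinator, smooth utilities and a nonaccelerated rate.

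The closest work on individual variables concerns locality. Rebeschini and Tatikonda [15] express the sensitivity of optimal network flows through Green's functions and prove exponential decay on expanders. Exponential decay is extended in [6, 16] under rank and conditioning assumptions on the constraints. NUM instances need not satisfy these assumptions, and we make none. To our knowledge, the size-independent bounds above and the recurrence criterion are new.

Several tools are borrowed. The capped iteration is the scheme of Auslender and Teboulle [1] (see also [17]), run on a box in the metric of [2]. Lemma 3.1 combines cocoercivity inequalities in the manner of [10]. The cutoff argument adapts the Caccioppoli inequality of elliptic equations. That $k$ accelerated steps can do the work of $k^2$ random walk steps is familiar from gossip algorithms [5].

Section 2 recalls the problem and the method of [2]. Section 3 presents the capped method and its local guarantees, and Section 4 determines the role of the topology. Section 5 gives the example for the uncapped method, and Section 6 concludes.

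### 1.1 Notation, Terminology and Basics

For a positive diagonal matrix $\mathbf W$, let $\|\mathbf v\|_{\mathbf W}^2=\sum_lW_lv_l^2$. We write $[\cdot]_+$ and $[\cdot]_{[0,B]}$ for the projections onto $[0,\infty)$ and $[0,B]$.

For a function $f$ on the vertices of a graph, let
$$\mathcal E(f)=\sum_{\text{edges }uv}(f(u)-f(v))^2,\qquad |f|^2=\sum_v\deg(v)f(v)^2,\qquad \Lambda f(v)=\sum_{u\sim v}(f(v)-f(u)).$$
The indicator of a vertex $o$ is $\delta_o$. An infinite connected graph is *recurrent* if simple random walk returns to its starting point almost surely, and *transient* otherwise. The standard facts on random walks and resistances that we use can be found in [14, Chapter 2].

## 2 The Network Utility Maximization Problem

Let $\mathcal S$ and $\mathcal L$ be finite sets of sources and links. Source $i$ has a nonempty route $\mathcal L(i)$. Link $l$ has a nonempty set $\mathcal S(l)$ of sources and a capacity $c_l>0$. With $\mathbf A$ the link–source incidence matrix, the problem is
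$$\max\Big\{\sum_{i\in\mathcal S}u_i(x_i):\ \mathbf A\mathbf x\le\mathbf c,\ 0\le x_i\le M_i\Big\}.$$

**Assumption 1.** *Each $u_i$ is continuous, increasing and $\sigma_i$-strongly concave on $[0,M_i]$, and its right derivative at zero is at most $b_i<\infty$.*

The slope condition amounts to the Lipschitz hypothesis of [2, Theorem 3.1(3)]. It holds for the utility $20\log(x+0.1)$ used in the experiments there.

### 2.1 Prices and Demands

Let $h_i(p)=\max\{u_i(x)-px:0\le x\le M_i\}$, and let the *demand* $X_i(p)$ be the maximizer. Strong concavity gives
$$h_i(p')\ge h_i(p)-X_i(p)(p'-p)+\frac{\sigma_i}2\big(X_i(p')-X_i(p)\big)^2.\tag{2.1}$$
The demand is nonincreasing and $1/\sigma_i$-Lipschitz, and it vanishes for $p\ge b_i$. Hence $X_i(p)\le b_i/\sigma_i$ for $p\ge0$.

Write $\pi_i(\boldsymbol\lambda)=\sum_{l\in\mathcal L(i)}\lambda_l$ and $x_i(\boldsymbol\lambda)=X_i(\pi_i(\boldsymbol\lambda))$. By strong duality, the optimal rates are $\mathbf x^*=\mathbf x(\boldsymbol\lambda^*)$, where
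$$\boldsymbol\lambda^*\ge\mathbf 0,\qquad \mathbf A\mathbf x^*\le\mathbf c,\qquad \lambda_l^*(\mathbf A\mathbf x^*-\mathbf c)_l=0\quad\text{for all }l.\tag{2.2}$$
These conditions are also sufficient for optimality. We use the local quantities
$$W_l=\sum_{i\in\mathcal S(l)}\frac{|\mathcal L(i)|}{\sigma_i},\qquad B_l=2\max_{i\in\mathcal S(l)}b_i,\qquad P_i=\sum_{l\in\mathcal L(i)}B_l.$$
A link with $\lambda_l^*>0$ carries positive traffic, so $\lambda^*_l\le B_l/2$. In particular, $\boldsymbol\lambda^*$ lies in the box $\mathcal B=\prod_l[0,B_l]$.

### 2.2 The Weighted Fast Gradient Method

The method of [2] starts from $\boldsymbol\eta^1=\boldsymbol\lambda^0$ and $t_1=1$, and computes
$$\boldsymbol\lambda^k=\big[\boldsymbol\eta^k+\mathbf W^{-1}(\mathbf A\mathbf x(\boldsymbol\eta^k)-\mathbf c)\big]_+,\qquad \boldsymbol\eta^{k+1}=\boldsymbol\lambda^k+\beta_k(\boldsymbol\lambda^k-\boldsymbol\lambda^{k-1}),\tag{2.3}$$
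where $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$ and $\beta_k=(t_k-1)/t_{k+1}$. With $\sigma=\min_i\sigma_i$, Theorems 3.1 and 3.3 of [2] give
$$\|\mathbf x(\boldsymbol\lambda^k)-\mathbf x^*\|\le\frac{2\|\boldsymbol\lambda^0-\boldsymbol\lambda^*\|_{\mathbf W}}{\sqrt\sigma\,k}.\tag{2.4}$$
They bound each overload by $\max_l|\mathcal S(l)|^{1/2}$ times the same quantity.

## 3 A Capped Fast Gradient Method

### 3.1 The Method

Let $a_k=k/4$, $\tau_k=a_1+\dots+a_k=k(k+1)/8$ and $\theta_k=a_k/\tau_k=2/(k+1)$. Note that $a_k^2/\tau_k\le1/2$.

> **Capped Fast Dual Method**
>
> **Initialization.** Each source reports $\sigma_i$, $b_i$ and $|\mathcal L(i)|$ to its links. Each link chooses $z_l^0=\lambda_l^0\in[0,B_l]$.
>
> **Step $k$** ($k\ge1$).
>
> (A) **Posted prices:** $\eta_l^k=(1-\theta_k)\lambda_l^{k-1}+\theta_kz_l^{k-1}$.
>
> (B) **Rates and loads:** $x_i^k=X_i(\pi_i(\boldsymbol\eta^k))$ and $y_l^k=\sum_{i\in\mathcal S(l)}x_i^k$.
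>
> (C) **Link update:**
> $$z_l^k=\Big[z_l^{k-1}+\frac{a_k}{W_l}(y_l^k-c_l)\Big]_{[0,B_l]},\qquad \lambda_l^k=(1-\theta_k)\lambda_l^{k-1}+\theta_kz_l^k.$$

All three price sequences stay in $\mathcal B$. Our guarantees concern the rates $\mathbf x^k$ that the sources actually send, with no averaging or rescaling.

### 3.2 The Overload of a Link

Let $\Gamma_l=W_l\max\{B_{l'}:l'\in\mathcal L(i),\ i\in\mathcal S(l)\}$. This constant bounds both $W_lB_l$ and $\sum_{i\in\mathcal S(l)}P_i/\sigma_i$.

**Theorem 3.1.** *Under Assumption 1, the capped method satisfies*
$$y_l^k-c_l\le\frac{11\,\Gamma_l}k\qquad\text{for all }l\in\mathcal L\text{ and }k\ge1.$$

**Proof.** Fix $l$ and let $w^j=(\mathbf A\mathbf x(\boldsymbol\lambda^j))_l$. Since $\boldsymbol\eta^j-\boldsymbol\lambda^j=\theta_j(\mathbf z^{j-1}-\mathbf z^j)$, the Lipschitz property of the demands gives
$$|y_l^j-w^j|\le\theta_j\sum_{i\in\mathcal S(l)}P_i/\sigma_i\le2\Gamma_l/j.\tag{3.1}$$
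Call $j$ *heavy* if $w^j-c_l>6\Gamma_l/j$. No $j\le12$ is heavy, because $w^j\le\sum_{i\in\mathcal S(l)}b_i/\sigma_i\le\Gamma_l/2$.

If $j$ is heavy, then (3.1) gives $a_j(y_l^j-c_l)/W_l>B_l$, so $z_l^j=B_l$. For every $i\in\mathcal S(l)$ we then have $\pi_i(\mathbf z^j)\ge b_i$, and hence $\pi_i(\boldsymbol\lambda^j)\ge\min\{\pi_i(\boldsymbol\lambda^{j-1}),b_i\}$. Each demand is nonincreasing and vanishes from $b_i$ on, so $w^j\le w^{j-1}$.

Now let $k$ be heavy, and let $m<k$ be the last index that is not. Then
$$w^k-c_l\le w^m-c_l\le6\Gamma_l/m,\qquad \tau_k\lambda_l^k\ge(\tau_k-\tau_m)B_l.$$
Since $w^k>0$, we must have $\lambda_l^k<B_l/2$. Thus $m(m+1)>k(k+1)/2$, which implies $m\ge2k/3$ because $k\ge13$. So $w^k-c_l\le9\Gamma_l/k$, whether or not $k$ is heavy, and (3.1) completes the proof. □

The proof does not use how the other links choose their $z$-values within $\mathcal B$. The guarantee therefore survives arbitrary errors in their load measurements.

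### 3.3 The Error of a Source

We first prove one inequality for each source and one for each link, so that they can be added with unequal weights. Fix a reference price $\bar{\boldsymbol\lambda}\in\mathcal B$, and set $\bar{\mathbf x}=\mathbf x(\bar{\boldsymbol\lambda})$ and $e_i^k=x_i^k-\bar x_i$.

**Lemma 3.1.** *For every $K\ge1$, source $i$ and link $l$,*
$$\frac{\sigma_i\tau_K}4(e_i^K)^2+\sum_{k=1}^Ka_k\Big[e_i^k\,\pi_i(\mathbf z^k-\bar{\boldsymbol\lambda})+\frac{\sigma_i}2(e_i^k)^2\Big]\le\frac1{2\sigma_i}\sum_{k=1}^K\pi_i(\mathbf z^k-\mathbf z^{k-1})^2,\tag{3.2}$$
$$\frac{W_l}2\Big[(z_l^K-\bar\lambda_l)^2+\sum_{k=1}^K(z_l^k-z_l^{k-1})^2\Big]\le\frac{W_l}2(\lambda_l^0-\bar\lambda_l)^2+\sum_{k=1}^Ka_k(y_l^k-c_l)(z_l^k-\bar\lambda_l).\tag{3.3}$$

**Proof.** The projection in (C) satisfies
$$W_l(z_l^k-z_l^{k-1})(z_l^k-\bar\lambda_l)\le a_k(y_l^k-c_l)(z_l^k-\bar\lambda_l).$$
Summing over $k$ gives (3.3).

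For (3.2), drop the index $i$ and write $p_k=\pi(\boldsymbol\eta^k)$, $\bar p=\pi(\bar{\boldsymbol\lambda})$, $s_k=\pi(\mathbf z^k)-\bar p$ and $d_k=s_k-s_{k-1}$. Set $a_0=\tau_0=d_0=0$. Steps (A) and (C) give
$$\tau_kp_k-\tau_{k-1}p_{k-1}-a_k\bar p=a_ks_k-a_kd_k+a_{k-1}d_{k-1}.$$
Let $H_k=h(p_k)-h(\bar p)+\bar x(p_k-\bar p)$. Apply (2.1) at $p=p_k$ twice, with $p'=p_{k-1}$ and weight $\tau_{k-1}$, and with $p'=\bar p$ and weight $a_k$. Adding the two yields
$$\tau_{k-1}H_{k-1}\ge\tau_kH_k+e^k(a_ks_k-a_kd_k+a_{k-1}d_{k-1})+\frac\sigma2\big[\tau_{k-1}(e^k-e^{k-1})^2+a_k(e^k)^2\big].$$
In terms of $Q_k=\tau_kH_k-a_ke^kd_k$, with $Q_0=0$, this reads
$$Q_k-Q_{k-1}+a_k\Big[e^ks_k+\frac\sigma2(e^k)^2\Big]\le-a_{k-1}(e^k-e^{k-1})d_{k-1}-\frac{\sigma\tau_{k-1}}2(e^k-e^{k-1})^2\le\frac{d_{k-1}^2}{4\sigma}.$$
Finally, (2.1) gives $H_K\ge\frac\sigma2(e^K)^2$, so $Q_K\ge\frac{\sigma\tau_K}4(e^K)^2-\frac{d_K^2}{2\sigma}$. Summing over $k$ proves (3.2). □

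For a *cutoff* $\boldsymbol\phi\in\mathbb R_+^{\mathcal L}$, let
$$\psi_i=\min_{l\in\mathcal L(i)}\phi_l,\qquad \omega_i=\max_{l\in\mathcal L(i)}\phi_l-\psi_i.$$
Thus $\omega_i$ is the oscillation of the cutoff along route $i$.

**Theorem 3.2.** *Under Assumption 1, the capped method has the following properties for all $K\ge1$.*

*(a) For every cutoff $\boldsymbol\phi$,*
$$\sum_i\sigma_i\psi_i^2(x_i^K-x_i^*)^2\le\frac{16}{K(K+1)}\sum_lW_l\phi_l^2(\lambda_l^0-\lambda_l^*)^2+12\sum_i\frac{P_i^2}{\sigma_i}\,\omega_i^2.$$
*This remains true if the links with $\phi_l=0$ ignore the method and post arbitrary prices in $[0,B_l]$.*

*(b) The rates cannot move quickly away from an approximate equilibrium:*
$$\sum_i\sigma_i\big(x_i^K-x_i(\boldsymbol\lambda^0)\big)^2\le K(K+1)\,\|\mathbf A\mathbf x(\boldsymbol\lambda^0)-\mathbf c\|_{\mathbf W^{-1}}^2.$$

**Proof.** Multiply (3.2) by $\psi_i^2$ and (3.3) by $\phi_l^2$, and add over all sources and links. The right side of (3.2) is absorbed by the increments in (3.3), since by Cauchy–Schwarz
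$$\sum_i\frac{\psi_i^2}{\sigma_i}\pi_i(\mathbf v)^2\le\sum_lW_l\phi_l^2v_l^2\qquad\text{for every }\mathbf v.$$
Let $\mathbf g=\mathbf A\bar{\mathbf x}-\mathbf c$, so that $y_l^k-c_l=g_l+\sum_{i\in\mathcal S(l)}e_i^k$. The terms under the sums over $k$ that involve $e=e_i^k$ contribute $a_k$ times
$$e\sum_{l\in\mathcal L(i)}(\phi_l^2-\psi_i^2)(z_l^k-\bar\lambda_l)-\frac{\sigma_i}2\psi_i^2e^2\le|e|(2\psi_i\omega_i+\omega_i^2)P_i-\frac{\sigma_i}2\psi_i^2e^2\le\frac{3P_i^2\omega_i^2}{\sigma_i}.$$
The last step uses Young's inequality and $|e|\le P_i/\sigma_i$. We obtain
$$\begin{aligned}\frac{\tau_K}4\sum_i\sigma_i\psi_i^2(e_i^K)^2+\frac12\sum_lW_l\phi_l^2(z_l^K-\bar\lambda_l)^2\le{}&\frac12\sum_lW_l\phi_l^2(\lambda_l^0-\bar\lambda_l)^2+3\tau_K\sum_i\frac{P_i^2\omega_i^2}{\sigma_i}\\&+\sum_{k=1}^Ka_k\sum_l\phi_l^2g_l(z_l^k-\bar\lambda_l).\end{aligned}\tag{3.4}$$

(a) Take $\bar{\boldsymbol\lambda}=\boldsymbol\lambda^*$. The last sum in (3.4) is nonpositive by (2.2), and the bound follows. We used (3.3) only when $\phi_l>0$, and (3.2) only when $\phi$ is positive on the whole route. The prices of the other links entered only through $|e|\le P_i/\sigma_i$.

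(b) Take $\bar{\boldsymbol\lambda}=\boldsymbol\lambda^0$ and $\boldsymbol\phi=\mathbf 1$, and let $Z=\max_{k\le K}\|\mathbf z^k-\boldsymbol\lambda^0\|_{\mathbf W}$. At every horizon up to $K$, the right side of (3.4) is at most $\tau_K\|\mathbf g\|_{\mathbf W^{-1}}Z$. Hence $Z\le2\tau_K\|\mathbf g\|_{\mathbf W^{-1}}$, and then $\sum_i\sigma_i(e_i^K)^2\le8\tau_K\|\mathbf g\|^2_{\mathbf W^{-1}}$. □

With $\boldsymbol\phi=\mathbf 1$, part (a) recovers the global estimate (2.4) up to a factor of 2. Choosing the best cutoff around one source is a problem in potential theory, to which we now turn.

## 4 The Role of the Topology

Let $G$ be an infinite connected graph with degrees at most $D$, and fix an integer $\Delta\ge D+7$. An instance is *laid out on $G$* if it satisfies Assumption 1 with $\sigma_i=b_i=1$ and each link is placed at a vertex, subject to two conditions:

- A vertex holds at most $\Delta$ links, a link has at most $\Delta$ sources, and a route has at most $\Delta$ links.
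- The vertices holding the links of any one route induce a connected subgraph.

Each instance is finite, but its size is unrestricted. A source is *at* a vertex if it uses a link placed there. In this section, $\lesssim$ and $\asymp$ hide constants that depend only on $\Delta$.

### 4.1 Cutoffs and Hard Instances

**Lemma 4.1.** *Consider an instance laid out on $G$. Let $f\ge0$ be a finitely supported function on a connected induced subgraph that has at least one edge and holds all the links. Let $\phi_l$ be the value of $f$ at the vertex of $l$. Then the capped method satisfies*
$$\sum_i\Big(\max_{l\in\mathcal L(i)}\phi_l\Big)^2(x_i^k-x_i^*)^2\lesssim\mathcal E(f)+\frac{|f|^2}{k^2},$$
*even if the links with $\phi_l=0$ post arbitrary prices in $[0,2]$.*

**Proof.** Each route spans a connected set of at most $\Delta$ vertices, and each edge lies in at most $\Delta^2$ such sets. Cauchy–Schwarz along a path gives $\sum_i\omega_i^2\le\Delta^3\mathcal E(f)$.

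Since $|x_i^k-x_i^*|\le1$, the $i$th term on the left is at most $2\psi_i^2(x_i^k-x_i^*)^2+2\omega_i^2$. Now apply Theorem 3.2(a) with $B_l=2$, $P_i\le2\Delta$ and $W_l\le\Delta^2$. □

The lower bounds come from an electrical analogy. Sources with two-link routes act as resistors, and a unit change of distant prices drives a current of order $1/\rho$ through a resistance $\rho$. Three-link routes let us add a transformer that raises this current to order $1/\sqrt\rho$.

**Lemma 4.2.** *Let $G'$ be a finite connected subgraph of $G$ that contains $o$ and at least one edge. Let $f$ be a $[0,1]$-valued function on $G'$ with $f(o)=1$, and let $\rho>0$. There are two instances laid out on $G$, with the same routes and with all utilities equal to $x-x^2/2$ on $[0,1]$, that have the following properties.*

*(a) The uniform price $1/8$ is optimal for the first instance.*

*(b) The capacities differ only on one link $\ell_v$ at each vertex $v$ of $G'$, and there by at most $\frac1{16}|\Lambda f(v)-\delta_o(v)/\rho|$, where $\Lambda$ is taken in $G'$.*

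*(c) The optimal rates of some source $i_0$ at $o$ differ by at least $1/(64\sqrt{\max\{1,\rho\}})$.*

**Proof.** Place a link $\ell_v$ at each vertex $v$ of $G'$. For each edge $uv$ of $G'$, place a link $\ell_{uv}$ at one endpoint, and add sources with routes $\{\ell_u,\ell_{uv}\}$ and $\{\ell_v,\ell_{uv}\}$.

Let $J\ge0$ be the least integer with $4^J\ge\rho$, and put $l_0=\ell_o$. For $0\le j<J$, add links $m_j,m_j',l_{j+1}$ and three sources with routes
$$\{l_j,m_j,m_j'\},\qquad\{m_j,l_{j+1}\},\qquad\{m_j',l_{j+1}\}.$$
Finally, add the source $i_0$ with route $\{l_J\}$. Take an infinite simple path $o=v_0,v_1,\dots$ in $G$, and place the links with index $j$ at $v_{\min\{j,J-j\}}$. No vertex holds more than $D+7$ links, the other layout conditions hold, and $i_0$ is at $o$.

Let $\alpha=1/(2\rho+2\cdot4^J-1)$, and define a vector $\boldsymbol\xi$ on the links by
$$\begin{aligned}\xi(\ell_v)&=1-2\rho\alpha f(v),&\xi(\ell_{uv})&=-\tfrac12\big(\xi(\ell_u)+\xi(\ell_v)\big),\\ \xi(l_j)&=2^{-j}(2\cdot4^J-4^j)\alpha,&\xi(m_j)=\xi(m_j')&=\tfrac12\big(2^j\alpha-\xi(l_j)\big).\end{aligned}$$
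The two definitions agree at $l_0=\ell_o$, and $\|\boldsymbol\xi\|_\infty\le1$. The sums of $\boldsymbol\xi$ along the routes are as follows.

| Route | Sum of $\boldsymbol\xi$ |
|---|---|
| $\{\ell_v,\ell_{uv}\}$ | $-\rho\alpha\,(f(v)-f(u))$ |
| $\{l_j,m_j,m_j'\}$ | $2^j\alpha$ |
| $\{m_j,l_{j+1}\}$ and $\{m_j',l_{j+1}\}$ | $-2^j\alpha$ |
| $\{l_J\}$ | $2^J\alpha$ |

Adding these over the sources of each link shows that $\mathbf A\mathbf A^T\boldsymbol\xi$ equals $-\rho\alpha(\Lambda f(v)-\delta_o(v)/\rho)$ at $\ell_v$ and vanishes at all other links.

For $s\in\{0,1\}$, set
$$\boldsymbol\lambda^{(s)}=(\mathbf 1+s\boldsymbol\xi)/8,\qquad\mathbf x^{(s)}=\mathbf 1-\mathbf A^T\boldsymbol\lambda^{(s)},\qquad\mathbf c^{(s)}=\mathbf A\mathbf x^{(s)}.$$
All route prices lie in $[0,3/4]$, where the demand is $1-p$. By (2.2), the pair $(\mathbf x^{(s)},\boldsymbol\lambda^{(s)})$ is optimal for the positive capacities $\mathbf c^{(s)}$. This gives (a), and (b) follows from $\rho\alpha\le1/2$. The rates of $i_0$ differ by $2^J\alpha/8\ge2^{-J}/32$, and $2^J\le2\sqrt{\max\{1,\rho\}}$, which proves (c). □

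### 4.2 The Exact Rate of the Method

Let $(Y_t)$ be simple random walk on $G$, and define
$$N_k(o)=\sum_{t=0}^{k^2-1}\mathbb P_o(Y_t=o).$$

**Theorem 4.1.** *For every vertex $o$ and every $k\ge1$, the capped method satisfies*
$$\sup|x_i^k-x_i^*|\asymp N_k(o)^{-1/2},$$
*where the supremum is over instances laid out on $G$, initial prices in $\mathcal B$, and sources $i$ at $o$.*

**Proof.** Let $G'$ be the subgraph induced by a ball around $o$ of radius at least $k^2$. The value of $N_k(o)$ is the same in $G'$ as in $G$. For $0<\varepsilon\le k^{-2}$, use the walk on $G'$ to define
$$\chi(v)=\frac1{\deg(o)}\sum_{t\ge0}(1+\varepsilon)^{-t-1}\mathbb P_v(Y_t=o),\qquad\rho=\chi(o),\qquad f=\chi/\rho.$$
Conditioning on the first step gives $\Lambda f+\varepsilon\deg\cdot f=\delta_o/\rho$. By the maximum principle, $0\le f\le f(o)=1$. Taking the inner product of the equation with $f$ gives
$$\mathcal E(f)+\varepsilon|f|^2=1/\rho.\tag{4.1}$$
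We also have
$$\frac{N_k(o)}{3D}\le\rho\le\Big(1+\frac1{\varepsilon k^2}\Big)N_k(o).\tag{4.2}$$
The left inequality keeps only the terms with $t<k^2$. For the right one, split time into blocks of length $k^2$. By the strong Markov property, each block contains at most $N_k(o)$ visits to $o$ in expectation, and block $j\ge0$ is discounted by at least $(1+\varepsilon k^2)^{j}$.

*Upper bound.* Choose $G'$ large enough to hold the given instance, and take $\varepsilon=k^{-2}$. Lemma 4.1, (4.1) and (4.2) give $(x_i^k-x_i^*)^2\lesssim1/\rho\lesssim1/N_k(o)$.

*Lower bound.* Take $\varepsilon=1/(400D^2k^2)$ and apply Lemma 4.2. Since $\rho\ge1/(3D)$, the two optimal rates of $i_0$ differ by at least $\kappa=1/(64\sqrt{3D\rho})$. By (4.1),
$$\|\mathbf c^{(0)}-\mathbf c^{(1)}\|^2\le\frac{\varepsilon^2D|f|^2}{256}\le\frac{\varepsilon D}{256\rho}.$$
Run the method on the second instance from the uniform price $1/8$, so that $\mathbf x(\boldsymbol\lambda^0)=\mathbf x^{(0)}$. Since $W_l\ge1$, Theorem 3.2(b) gives
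$$\big(x_{i_0}^k-x_{i_0}^{(0)}\big)^2\le\frac{2k^2\varepsilon D}{256\rho}=\frac1{51200D\rho}\le\frac{\kappa^2}4.$$
The error of $i_0$ is therefore at least $\kappa/2$, and $\kappa\gtrsim N_k(o)^{-1/2}$ by (4.2). □

### 4.3 The Best Rate of Any Distributed Algorithm

The *$r$-view* of $o$ consists of the links at distance less than $r$ from $o$, with their capacities, and of the sources that use them, with their routes and utilities. An *$r$-local rule* estimates the optimal rates of the sources at $o$ from this view. It may be randomized, in which case its error is measured in expectation. Any algorithm in which sources exchange messages only with their own links is, after $k$ iterations, an $r$-local rule with $r=O(\Delta k)$, whatever the size of its messages.

For $r\ge1$, the effective resistance $R_r(o)$ is defined by
$$1/R_r(o)=\min\{\mathcal E(f):\ f(o)=1,\ f(v)=0\text{ whenever }\operatorname{dist}(o,v)\ge r\}.$$

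**Theorem 4.2.** *Over instances laid out on $G$ and sources at $o$, the smallest worst-case error of an $r$-local rule is $\asymp R_r(o)^{-1/2}$.*

**Proof.** Let $f$ be the minimizer and write $R=R_r(o)$. Then $0\le f\le1$, $R\ge1/D$, and $\Lambda f=\delta_o/R$ at all vertices at distance less than $r$.

For the upper bound, simulate the capped method on the view while all links outside it post the price zero. Stop at an iteration $k$ with $|f|^2/k^2\le1/R$. By Lemma 4.1, the squared error of every source at $o$ is $\lesssim1/R$.

For the lower bound, apply Lemma 4.2 on the ball of radius $r$ with $\rho=R$. The two instances differ only in capacities at distance exactly $r$, so they have the same $r$-view. On one of them, any rule errs at $i_0$ by at least $1/(128\sqrt{DR})$. □

**Corollary 4.1.** *If $G$ is recurrent, the error of the capped method at $o$ tends to zero uniformly over all instances laid out on $G$. If $G$ is transient, no sequence of local rules has this property.*

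*On $\mathbb Z$, $\mathbb Z^2$ and $\mathbb Z^3$, the worst-case error of the capped method after $k\ge2$ iterations has order*
$$k^{-1/2},\qquad(\log k)^{-1/2},\qquad1,$$
*respectively. In each case this order is optimal among algorithms in which sources exchange messages only with their own links.*

**Proof.** Recurrence is equivalent to $N_k(o)\to\infty$, and also to $R_r(o)\to\infty$. On the three lattices, both $N_k(o)$ and $R_k(o)$ have orders $k$, $\log k$ and $1$, respectively. □

Every fixed instance still converges at rate $O(1/k)$, also on a transient graph. Large errors are moreover rare. For a finite vertex set $U$, the cutoff $f(v)=[1-\operatorname{dist}(v,U)/k]_+$ in Lemma 4.1 gives
$$\sum_{i\text{ at a vertex of }U}(x_i^k-x_i^*)^2\lesssim\frac{\#\{v:\operatorname{dist}(v,U)\le k\}}{k^2}.$$
On a lattice, the squared error per vertex is thus $O(1/k^2)$ in every ball of radius $k$.

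## 5 A Worst-Case Example for the Uncapped Method

We now show that the factor $\sqrt n$ in the overload bound of [2] reflects the behavior of the method. The example is a tree that acts as a lever. The prices at its many leaves build up a small velocity, which the tree concentrates at the root.

**Theorem 5.1.** *Let $d\ge2$ be even, let $T=\lceil150d^{3/2}\rceil$, and let $K\ge5\cdot2^dT$ be an integer. There is an instance with $n=(4^{d+1}-1)/3$ links, three links per route, at most three sources per link, and $\sigma_i=b_i=1$, on which method (2.3), started at the uniform price $1/8$, overloads a link by at least*
$$\frac{2^d}{80\,dTK}=\Omega\Big(\frac{\sqrt n}{K\log^{5/2}n}\Big).$$
*This happens under the rates $\mathbf x(\boldsymbol\eta^k)$ for some $K<k\le K+T$, and also under the rates $\mathbf x(\boldsymbol\lambda^k)$ for some such $k$.*

**Proof.** Define $\gamma_1=1$ and $\gamma_{k+1}=1+\beta_k\gamma_k$. From $t_k+\frac12\le t_{k+1}\le t_k+1$ we get $\frac{k-1}{k+3}\le\beta_k\le1$, and induction gives $k/5\le\gamma_k\le k$. Set
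$$\nu=\frac{2^d}{16K},\qquad F=\frac\nu K,\qquad\zeta=F(\gamma_1+\dots+\gamma_K-1).$$
Then $\zeta\ge0$ and $\zeta+F\le2^d/16$.

*The instance.* The links are the nodes of the complete 4-ary tree of depth $d$. Split the children of each internal node into two pairs. Each pair, together with the parent, is the route of one source, whose *level* is the depth of the pair. The link weights at depths $0,\dots,d$ are $\mathbf w=(6,9,\dots,9,3)$.

All utilities are $x-x^2/2$. The maximal rate is $1$ at levels below $d$, and $M=5/8-2^{1-d}\zeta\ge1/2$ at level $d$. Each capacity equals the load under the initial prices, except that each leaf has capacity $M-3F2^{-d}>0$.

*Reduction to a chain.* By symmetry, prices depend only on depth. Write the price at depth $j<d$ as $1/8+(-2)^{-j}\mu_j$, and the price at the leaves as $1/8+2^{-d}(\mu_d+\zeta)$. Let $\boldsymbol\mu^k$ and $\hat{\boldsymbol\mu}^k$ represent $\boldsymbol\lambda^k$ and $\boldsymbol\eta^k$ in these coordinates. Define
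$$s_j=\mu_j-\mu_{j-1}\ \ (1\le j<d),\qquad s_d=[\mu_d-\mu_{d-1}]_+,\qquad s_0=s_{d+1}=0.$$
While all prices lie in $[0,1/4]$, the rate at level $j$ differs from its initial value by $(-2)^{1-j}s_j$. The excess load at depth $j$ is then $(-2)^{-j}\cdot2(s_{j+1}-s_j)$, plus $3F2^{-d}$ at the leaves. So (2.3) becomes
$$\boldsymbol\mu^k=\hat{\boldsymbol\mu}^k-\operatorname{diag}(\mathbf w)^{-1}\nabla\Phi(\hat{\boldsymbol\mu}^k),\qquad\Phi=U-3F\mu_d,\qquad U=\sum_{j=1}^ds_j^2,\tag{5.1}$$
with the same extrapolation step. We analyze (5.1) and check that its prices stay in $[0,1/4]$ through iteration $K+T$. By induction, it then coincides with the method up to that iteration.

*The first $K$ iterations.* For $k\le K$, induction gives $\mu_j^k=0$ for $j<d$, together with
$$\mu_d^k=-\zeta+F(\gamma_1+\dots+\gamma_k),\qquad\hat\mu_d^k=\mu_d^k-F\le0.$$
All prices so far lie in $[1/8,3/16]$. At iteration $K$ we have $\mu_d^K=F$ and $\mu_d^K-\mu_d^{K-1}=F\gamma_K\le\nu$.

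*Energy.* Since $(a-b)^2\le3a^2+\frac32b^2$, the convex function $\Phi$ satisfies the descent lemma with constant $1$ in the norm $\|\cdot\|_{\mathbf w}$. The standard gradient-step inequality [3, Lemma 2.3] therefore gives
$$\Phi(\boldsymbol\mu^k)+\tfrac12\|\boldsymbol\mu^k-\boldsymbol\mu^{k-1}\|_{\mathbf w}^2\le\Phi(\boldsymbol\mu^{k-1})+\tfrac12\|\hat{\boldsymbol\mu}^k-\boldsymbol\mu^{k-1}\|_{\mathbf w}^2.$$
Let $E_k=U(\boldsymbol\mu^k)+\frac12\|\boldsymbol\mu^k-\boldsymbol\mu^{k-1}\|_{\mathbf w}^2$. Since $\beta_{k-1}\le1$,
$$E_k\le E_{k-1}+3F(\mu_d^k-\mu_d^{k-1})\le E_{k-1}+F\sqrt{6E_k},$$
and so $\sqrt{E_k}\le\sqrt{E_{k-1}}+\sqrt6F$. As $E_K\le\frac52\nu^2$ and $T\le K$, we conclude that $\sqrt{E_k}\le5\nu$ for $K\le k\le K+T$.

Each coordinate thus moves by at most $5\nu$ per iteration. Up to iteration $K+T$, both price sequences stay within $5\nu T\le1/16$ of $\boldsymbol\lambda^K$, and hence in $[0,1/4]$.

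*Momentum.* The components of $\nabla U$ sum to zero, so (5.1) gives $\sum_jw_j(\mu_j^k-\mu_j^{k-1})=3F\gamma_k$. This is at least $3\nu/5$ for $k>K$, so $\sum_jw_j\mu_j^{K+T}\ge3T\nu/5$. On the other hand, $\sum_jw_j=9d$, and at iteration $K+T$ every coordinate satisfies $\mu_j\le\mu_0+\sqrt{dU}\le\mu_0+5\nu\sqrt d$. Therefore
$$\mu_0^{K+T}\ge\frac{T\nu}{15d}-5\nu\sqrt d\ge\frac{T\nu}{30d}.\tag{5.2}$$

*The root.* Let $\hat r_k$ and $r_k$ be the excess loads of the root under $\boldsymbol\eta^k$ and $\boldsymbol\lambda^k$, and let $v_k=6(\mu_0^k-\mu_0^{k-1})$. Then $v_K=r_K=r_{K-1}=0$ and
$$v_k=\beta_{k-1}v_{k-1}+\hat r_k.$$
If $\hat r_k\le\delta$ for all $K<k\le K+T$, where $\delta\ge0$, then $v_k\le(k-K)\delta$ in this range.

The same conclusion holds if instead $r_k\le\delta$ in this range. Indeed, the load of the root is affine in the prices, so $\hat r_k=(1+\beta_{k-1})r_{k-1}-\beta_{k-1}r_{k-2}$, and hence
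$$v_k-r_{k-1}=\beta_{k-1}\big[(v_{k-1}-r_{k-2})+r_{k-1}\big].$$
Induction gives $v_k-r_{k-1}\le(k-K-1)\delta$.

In either case $6\mu_0^{K+T}\le T^2\delta$, and (5.2) forces $\delta\ge\nu/(5dT)=2^d/(80dTK)$. □

For $K=5\cdot2^dT$, the uncapped method has an overload of order at least $1/\log^4n$ after more than $\sqrt n$ iterations. On the same instance, Theorem 3.1 bounds every overload of the capped method by $198/k$, which is then $O(1/\sqrt n)$.

## 6 Conclusion

For strongly concave utilities with finite slope at zero, a fast dual method with capped prices gives every link an $O(1/k)$ overload bound with a local constant, while the uncapped method does not. For individual sources, in the bounded-density model of Section 4, a size-independent guarantee exists exactly on recurrent graphs. Return probabilities determine the worst-case error of the capped method, and effective resistance determines that of the best local rule. The two agree in order on the lattices considered above. We have not determined whether a method that exchanges only prices and loads can attain the resistance bound on every graph.
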